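# Nonparametric Bounds on the Number of Components in Multivariate Mixtures with Weak Local Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

This article studies how many components are needed to write a $k$-variate distribution as a finite mixture when the variables may be weakly dependent within each component. Under exact conditional independence, the rank of a probability matrix bounds the number of components from below. It gives no upper bound: a bivariate distribution of rank three can require infinitely many components.

We show that the rank gives a polynomial upper bound under any fixed positive tolerance for dependence. For $0<\tau<1$ and $\gamma>1/\tau$, every bivariate distribution of rank $r$ is exactly a mixture of at most $Cr^\gamma$ distributions with maximal correlation at most $\tau$. The constant $C$ depends only on $\tau$ and $\gamma$, and $r$ may be replaced by one plus Pearson's mean square contingency. For $k$ variables, we measure dependence by an average over their splits into two groups and obtain an exact representation whose size is polynomial in the ranks for fixed $k$ and $\tau$. If a fixed share of the population may be left unclassified, we obtain a bound that does not depend on $k$.

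As $\tau\to0$, the bivariate exponent is optimal within a factor $2+o(1)$ in terms of the contingency, and within a factor of order $\log(1/\tau)$ in terms of the rank. We also show that a bivariate distribution with a density relative to the product of its marginals is a finite mixture at every positive tolerance if and only if its conditional expectation operator is compact.

Key words and phrases: finite mixture; latent class analysis; local dependence; maximal correlation; nonnegative rank; number of components

## 1 Introduction

A finite mixture explains the dependence among observed variables by a small number of unobserved types. The distribution $F$ of $W=(W_1,\ldots,W_k)$ is written as

$$F=\sum_{m=1}^{N}\pi^mF^m,\qquad \pi^m>0,\qquad \sum_{m=1}^N\pi^m=1. \tag{1}$$

In the nonparametric version of the model, the only restriction is that the $W_j$'s are independent under each $F^m$ (Hall and Zhou 2003; Allman et al. 2009). Let $M$ be the least $N$ for which this is possible, with $M=\infty$ if there is none.

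Kasahara and Shimotsu (2010, 2014) show that $M$ is at least the rank of any matrix obtained by splitting the variables into two groups and tabulating their joint distribution. Kwon and Mbakop (2021) replace the matrix by an integral operator. The rank equals $M$ when the unobserved components satisfy a linear independence condition. Without that condition, a small rank need not indicate a small number of types. For two variables, $M$ is a nonnegative rank (Cohen and Rothblum 1993), which is unbounded already at rank three (Beasley and Laffey 2009). For $k$ binary variables, every grouping can have rank two while $M=2^{k-1}$.

This article asks whether a small rank nevertheless implies that a few types account for nearly all of the dependence. Conditional independence is usually adopted as an approximation, so we allow each component a prescribed amount $\tau$ of dependence. For two variables, this means that no function of one has correlation above $\tau$ with a function of the other. Section 2 extends the definition to $k$ variables by averaging over groupings. We write $M_\tau$ for the least number of such components in (1). Then $M_0=M$, and $M_\tau$ increases to $M$ as $\tau$ decreases to zero. The representation (1) must still hold exactly, and the tolerance applies to every component, however small its proportion.

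Our main result is an upper bound on $M_\tau$ in terms of observables. For $k=2$, $0<\tau<1$ and $\gamma>1/\tau$,

$$M_\tau\le C(\tau,\gamma)\,(1+\phi^2)^\gamma\le C(\tau,\gamma)\,r^\gamma, \tag{2}$$

where $r$ is the rank of $F$ and $\phi^2$ is its mean square contingency. Nothing is assumed about supports, smoothness or separation, and $F$ is not assumed to be a mixture. In the other direction, $M_\tau$ is at least the number of canonical correlations above $\tau$, counting the trivial one. The canonical correlations therefore bound the number of components from both sides.

We extend the upper bound to $k$ variables in two ways. The first keeps the representation exact and is polynomial in the ranks for fixed $k$ and $\tau$. The second leaves a prescribed share of the population unclassified and does not depend on $k$. Examples show that the exponent of $1+\phi^2$ in (2) must be of order $1/\tau$.

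Several earlier results are related to ours. Extending Wyner (1975), Yu et al. (2016) study the least information carried by a latent variable that reduces the conditional maximal correlation to a given level. For $k=2$, $M_\tau$ is the corresponding least number of support points. Austin (2020) decomposes distributions with small dual total correlation into components, most of which are close to products in a transportation metric. Eldan (2020) controls the covariance matrices of the components at a bounded cost in entropy. Oveis Gharan and Trevisan (2014) use a gap in the spectrum to partition a graph into few expanders, with a guaranteed expansion that decreases with the number of parts.

The closest precedent for our method is Peng et al. (2002). They find, in a bipartite graph of density $d$, a pair of relative size $d^{O(1/\epsilon)}$ that is $\epsilon$-regular in a one-sided sense. Repeatedly removing regular pairs covers all but a small fraction of the edges of a graph (Csaba 2021). Our Lemma 2 is a weighted, spectral and multivariate counterpart of the first result. Repeated removal alone cannot give (2), because a remainder of arbitrarily small probability may be perfectly dependent. We show that after polynomially many removals the whole remainder can be distributed among the components already found. We are not aware of an earlier exact representation of polynomial size.

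Section 2 defines the model and gives the lower bound. Section 3 gives the upper bounds, and Section 4 presents examples that limit their improvement. The Appendix contains the proofs.

## 2 A lower bound on the number of components under local dependence

### 2.1 Measuring local dependence

Each $W_j$ takes values in a Euclidean space and may be discrete or continuous. A grouping $\alpha$ splits the variables into two nonempty groups $X^\alpha$ and $Y^\alpha$. We write $\operatorname{ave}_\alpha$ for the average over all $2^{k-1}-1$ groupings.

For a distribution $G$ of $W$, let $D(G)$ be the least $\tau\ge0$ such that

$$\operatorname{ave}_\alpha\big\{\operatorname{Var}E[h\mid X^\alpha]+\operatorname{Var}E[h\mid Y^\alpha]\big\}\le(1+\tau)\operatorname{Var}h \tag{3}$$

for every square integrable $h=h(W)$. Under independence, the shares of the variance of $h$ explained by the two groups sum to at most one. The index $D(G)\in[0,1]$ is the largest average excess over one.

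Define $M_\tau=M_\tau(F)$ as the least $N$ for which (1) holds with $D(F^m)\le\tau$ for all $m$, and set $M_\tau=\infty$ if there is no such $N$. A partition $\Delta$ is a product of finite Borel partitions, one for each variable, and $P_\Delta$ denotes the resulting probability table.

**Proposition 1.**

*(a) $D(G)=0$ if and only if the $W_j$'s are independent under $G$. Hence $M_0=M$.*

*(b) If $k=2$, then $D(G)$ is the maximal correlation $\sup_{f,g}\operatorname{Corr}(f(W_1),g(W_2))$, taken to be zero if a variable is constant.*

*(c) If $D(G)\le\tau<1$, then all square integrable $f_j(W_j)$ satisfy*

$$\operatorname{Var}\sum_jf_j(W_j)\le\frac{1+\tau}{1-\tau}\sum_j\operatorname{Var}f_j(W_j).$$

*In particular, every pair of variables has maximal correlation at most $2\tau/(1-\tau)$.*

*(d) $M_\tau(F)=\sup_\Delta M_\tau(P_\Delta)$, and $M_\tau\uparrow M$ as $\tau\downarrow0$.*

The constant in part (c) does not depend on $k$. The restriction is thus similar in spirit to the essential independence of Stout (1990). It controls correlations and does not require $G$ to be close to a product in total variation.

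### 2.2 The lower bound

Let $A_\Delta$ be the self-adjoint operator on $L^2(P_\Delta)$ given by

$$A_\Delta h=\operatorname{ave}_\alpha\{E[h\mid X^\alpha]+E[h\mid Y^\alpha]\},$$

with expectations computed in the table. When $k=2$, write $(X,Y)$ for $W$, and let $1=\sigma_1(\Delta)\ge\sigma_2(\Delta)\ge\cdots$ be the singular values of the matrix with entries

$$P_\Delta(x,y)\big/\sqrt{P_\Delta(x)P_\Delta(y)},$$

omitting null rows and columns. These are the canonical correlations of the table, including the trivial one.

**Proposition 2.** *For $0\le\tau<1$ and every $\Delta$, $M_\tau$ is at least the number of eigenvalues of $A_\Delta$ that exceed $1+\tau$, counted with multiplicity. When $k=2$, this number is $\#\{i:\sigma_i(\Delta)>\tau\}$.*

For $k=2$ and $\tau=0$, this is the rank bound of Kasahara and Shimotsu. The proof is a dimension count of the kind used by Guttman (1954) to bound the number of common factors.

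## 3 Upper bounds on the number of components

### 3.1 Two-variable case

Define the rank and the mean square contingency of $F$ by

$$r=\sup_\Delta\operatorname{rank}(P_\Delta),\qquad 1+\phi^2=\sup_\Delta\sum_{x,y}\frac{P_\Delta(x,y)^2}{P_\Delta(x)P_\Delta(y)}=\sup_\Delta\sum_i\sigma_i(\Delta)^2. \tag{4}$$

Since canonical correlations are at most one, $1+\phi^2\le r$. The contingency can be finite when the rank is not, as it is for a nondegenerate normal distribution with nonzero correlation.

**Proposition 3.** *Let $0<\tau<1$ and $\gamma>1/\tau$. There is a constant $C$, depending only on $\tau$ and $\gamma$, such that every bivariate distribution with $\phi^2<\infty$ satisfies*

$$M_\tau\le C(1+\phi^2)^\gamma.$$

Combining this with Proposition 2 gives a converse to the rank bound.

**Corollary 1.** *Let $\tau,\gamma,C$ be as in Proposition 3, and let $F$ be bivariate with finite rank $r$. Then $M_\tau\le Cr^\gamma$. If also $\sigma_r(\Delta)>\tau$ for some $\Delta$, then $r\le M_\tau\le Cr^\gamma$.*

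**Remark 1.**

1. The proof has three steps. A variational problem produces one weakly dependent component of substantial mass. We apply it repeatedly to a part of the remainder that is large relative to the rows and columns that it occupies. When no such part is left, a linear equation assigns the remainder to the existing components. Measuring size relative to rows and columns makes the count independent of the smallest mixing proportion.

2. The quantities in (4) refer to $F$. A coarse table of continuous variables gives a valid lower bound on $M_\tau(F)$, but its upper bound applies only to that table.

The same argument determines which distributions with a density are finite mixtures at every tolerance.

**Proposition 4.** *Suppose that the bivariate distribution $F$ has a density with respect to the product of its marginals $F_x$ and $F_y$. Then $M_\tau<\infty$ for every $\tau>0$ if and only if the operator $Tf=E[f(X)\mid Y]$ from $L^2(F_x)$ to $L^2(F_y)$ is compact.*

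### 3.2 General k-variable case

Let $r_\alpha$ and $\phi_\alpha^2$ be defined by (4) for $(X^\alpha,Y^\alpha)$. Write $r_j$ for the rank of the grouping that separates $W_j$ from all the other variables.

**Proposition 5.** *Let $k\ge2$, $0<\tau<1$ and $\gamma>1/\tau$. There is a constant $C$, depending only on $k$, $\tau$ and $\gamma$, such that every $k$-variate distribution with finite $r_1,\ldots,r_k$ satisfies*

$$M_\tau\le C(r_1\cdots r_k)^{1+\gamma}.$$

**Remark 2.** The constants can be made explicit. For example, the proof gives

$$M_\tau\le\big[(800k/\tau^2)^{k+1}r_1\cdots r_k\big]^{1+2/\tau}. \tag{5}$$

They are too large for numerical use on small tables. The content of the bounds is their polynomial growth and their independence of the supports. We make no claim about uniqueness of the components or the time needed to compute them.

### 3.3 Latent class analysis with many items

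For many binary items, Proposition 5 is weaker than the trivial bound $2^k$. The next result is informative in that setting.

**Proposition 6.** *Let $0<\tau<1$ and $\gamma>1/\tau$. There is a constant $C$, depending only on $\tau$ and $\gamma$, with the following property. For any $k\ge2$, let $F$ be a $k$-variate distribution with $\bar\kappa=\operatorname{ave}_\alpha(1+\phi_\alpha^2)<\infty$. Then, for every $0<\xi<1$, $F$ has a mixture representation*

$$F=\pi^0F^0+\sum_{m=1}^N\pi^mF^m,\qquad 0\le\pi^0\le\xi,\qquad N\le C(\bar\kappa/\xi^2)^\gamma,$$

*in which $D(F^m)\le\tau$ for $m=1,\ldots,N$.*

We have $\bar\kappa\le\max_\alpha r_\alpha$, and the right side is the Kasahara–Shimotsu lower bound on $M$. Thus a number of classes polynomial in their bound accounts for all but a share $\xi$ of the population, whatever the number of items.

Section 4.3 shows that $F^0$ cannot be dropped under the hypothesis of Proposition 6. We do not know whether it can be dropped, with a bound free of $k$, when all the ranks $r_\alpha$ are bounded.

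## 4 Examples

### 4.1 The need for a positive tolerance

The density $6(x-y)^2$ on $[0,1]^2$ has rank three. It is a continuous version of the distance matrices studied by Beasley and Laffey (2009), and it has $M=\infty$.

To see this, suppose that it equals a finite sum $\sum_m f_m(x)g_m(y)$ almost everywhere, with $f_m,g_m\ge0$. The density tends to zero at the diagonal, so $\{f_m>0\}\cap\{g_m>0\}$ is null for every $m$. There is a set $B$ of positive measure on which the indicators of all the sets $\{f_m>0\}$ and $\{g_m>0\}$ are constant. The sum then vanishes on $B\times B$, a contradiction. In contrast, Corollary 1 bounds $M_\tau$ uniformly over all bivariate distributions of rank three, for each $\tau>0$.

The uniform distribution on binary vectors of length $k$ with even sum has $r_\alpha=2$ for all $\alpha$. Every product distribution on its support is a point mass, so $M=2^{k-1}$ (see Montúfar 2013).

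### 4.2 The size of the exponent

If $X=Y$ takes $r$ values, then $1+\phi^2=r=M_\tau$ for every $\tau<1$. Hence the exponent in Proposition 3 is asymptotically exact as $\tau\to1$. For small $\tau$ we have the following.

**Proposition 7.** *Fix $0<\tau\le1/18$. For each of (a)–(c), there are distributions with finite support that satisfy it and have arbitrarily large $M_\tau$.*

*(a) $k=2$ and $M_\tau\ge(1+\phi^2)^{1/(2\tau)-2}$.*

*(b) $k=2$ and $M_\tau\ge r^{1/(64\tau\log(1/\tau))}$.*

*(c) $k$ is any given even number and $M_\tau\ge(r_1\cdots r_k)^{1/(384\tau\log(1/\tau))}$.*

The best exponent of $1+\phi^2$ therefore lies between $1/(2\tau)-2$ and $1/\tau$. We have not determined it exactly, nor whether the logarithm in (b) can be removed.

### 4.3 Finite contingency with three variables

Let $a,b,c$ be distinct negative numbers. For $t=1,2,\ldots$, put probability $2^{-t}/4$ on each of $(t,a,a)$, $(b,t,b)$ and $(c,c,t)$, and probability $3\cdot4^{-t}/4$ on $(t,t,t)$.

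In every grouping, each of the first three families contributes at most one to $1+\phi_\alpha^2$. The last contributes at most $\sum_t3\cdot2^{-t}=3$. Hence $\bar\kappa\le6$.

Consider a component with $D<1/3$. By Proposition 1(c), its pairwise maximal correlations are below one. The events

$$\{W_2=a\}=\{W_3=a\},\qquad\{W_1=b\}=\{W_3=b\},\qquad\{W_1=c\}=\{W_2=c\}$$

must then each have probability zero or one. A component that charges a point $(t,t,t)$ is therefore supported on the diagonal, where $W_1=W_2$ forces it to be a point mass. Thus $M_\tau=\infty$ for $\tau<1/3$. For exact representations with three variables, the ranks cannot be replaced by contingencies.

## 5 Appendix: proofs

We work with finite nonnegative measures. The mass of $Q$ is $|Q|$, its marginal on all variables but $W_j$ is $Q_{-j}$, and $D(Q)$ means $D(Q/|Q|)$. Inequalities between tables hold cell by cell, and $0/0=0$. Put

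$$\|h\|_Q^2=\int h^2dQ,\qquad V_Q(h)=\min_c\|h-c\|_Q^2.$$

A *score system* $\mathbf f$ consists of square integrable functions $f_\alpha(X^\alpha)$ and $g_\alpha(Y^\alpha)$ for every grouping. Define

$$S\mathbf f=\operatorname{ave}_\alpha(f_\alpha+g_\alpha),\qquad\|\mathbf f\|_Q^2=\operatorname{ave}_\alpha\big(\|f_\alpha\|_Q^2+\|g_\alpha\|_Q^2\big).$$

The adjoint of $S$ sends $h$ to its conditional expectations. Restricted to mean zero functions, $S$ and its adjoint have the same norm. Centering the functions in $\mathbf f$ does not change $V_Q(S\mathbf f)$ and does not increase $\|\mathbf f\|_Q$. By (3), $D(Q)\le\tau$ is therefore equivalent to

$$V_Q(S\mathbf f)\le(1+\tau)\|\mathbf f\|_Q^2\quad\text{for all }\mathbf f. \tag{6}$$

### 5.1 Proof of Proposition 1

(a) Under independence, the mean zero functions of $X^\alpha$ and those of $Y^\alpha$ form orthogonal subspaces, so (3) holds with $\tau=0$. Conversely, let $D(G)=0$ and take $h=f(W_j)$. In each grouping, the group containing $W_j$ contributes $\operatorname{Var}h$, so the other group contributes zero. Thus each $W_j$ is independent of the vector of the other variables.

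(b) For $k=2$, (6) says that $2\operatorname{Cov}(f,g)\le\tau(\operatorname{Var}f+\operatorname{Var}g)$ for all $f,g$. Rescaling $f$ and $g$ gives the claim.

(c) Center the $f_j$'s, and put $v=\operatorname{Var}\sum_jf_j$ and $v_0=\sum_j\operatorname{Var}f_j$. We may assume $v\ge v_0$. Let $f_\alpha$ and $g_\alpha$ be the sums of the $f_j$'s over the two groups. Two given variables lie in the same group in a fraction $p<1/2$ of the groupings. Then (6) gives

$$v\le(1+\tau)\{v_0+p(v-v_0)\}\le(1+\tau)(v+v_0)/2,$$

which is the first claim. The second follows by using two functions of unit variance.

For (d), fix nested partitions $\Delta_n$ whose factors generate the Borel sets of each variable.

**Lemma 1.** *Fix $N$. For each $n$, let $\psi_n^0,\ldots,\psi_n^N$ be nonnegative functions that sum to one $F$-almost everywhere, with $\int\psi_n^0dF\le\xi$. Suppose that, for $m\ge1$, the measure $\psi_n^mF$ satisfies (6) with tolerance $\tau_n$ for all $\Delta_n$-measurable score systems, and that $\tau_n\to\tau$. Then $F=G^0+\cdots+G^N$, where $|G^0|\le\xi$ and each $G^m$ with $m\ge1$ is zero or has $D(G^m)\le\tau$.*

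*Proof.* Along a subsequence, each $\psi_n^m$ converges weakly in $L^2(F)$ to some $\psi^m\ge0$. The limits sum to one. Put $G^m=\psi^mF$, so that $|G^0|\le\xi$. Write (6) as

$$|Q|\int(S\mathbf f)^2dQ-\Big(\int S\mathbf f\,dQ\Big)^2\le(1+\tau)|Q|\,\|\mathbf f\|_Q^2.$$

For $\mathbf f$ measurable with respect to a fixed $\Delta_{n_0}$, this inequality passes to the limit. Such score systems are dense in the norm $\|\cdot\|_{G^m}$, by martingale convergence. $\square$

Coarsening preserves (6), so $M_\tau(P_\Delta)\le M_\tau(F)$. Conversely, suppose that every $P_{\Delta_n}$ is a sum of at most $N$ tables $G_n^m$ with $D\le\tau$. Apply Lemma 1 with $\xi=0$ and $\psi_n^m=G_n^m/P_{\Delta_n}$, adding zero terms if needed. This gives $M_\tau(F)\le N$.

Finally, $M_\tau$ is nonincreasing in $\tau$. If $M_{1/n}\le N$ for all $n$, Lemma 1 applied to the densities $d(\pi^mF^m)/dF$ gives $M_0\le N$. $\square$

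### 5.2 Proof of Proposition 2

Suppose $M_\tau=N<\infty$, and write $P_\Delta=\sum_{m=1}^NG^m$ with $D(G^m)\le\tau$. The score systems with $\int S\mathbf f\,dG^m=0$ for all $m$ form a subspace of codimension at most $N$. On this subspace, summing (6) over $m$ gives $\|S\mathbf f\|_{P_\Delta}^2\le(1+\tau)\|\mathbf f\|_{P_\Delta}^2$.

By the min-max principle, $S^*S$ has at most $N$ eigenvalues above $1+\tau$, and so does $SS^*=A_\Delta$. For $k=2$, the operator $S^*S$ has identity diagonal blocks and conditional expectations as off-diagonal blocks. Its eigenvalues above one are $1+\sigma_i(\Delta)$ for the positive $\sigma_i(\Delta)$. $\square$

### 5.3 Three lemmas on finite tables

The first lemma finds one component. Its objective function is a capped version of the Rényi affinity to a product distribution (see Lapidoth and Pfister 2019). Obtaining maximal correlation from a second-order expansion is familiar from Ahlswede and Gács (1976). The cap ensures that the component fits inside the given table.

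**Lemma 2.** *Let $\epsilon,\delta\in(0,1)$ and let $R$ be a probability table. Suppose that there are distributions $a_\alpha^0$ of $X^\alpha$ and $b_\alpha^0$ of $Y^\alpha$ such that*

$$\operatorname{ave}_\alpha\sum_w\frac{R(w)^2}{a_\alpha^0(x^\alpha)\,b_\alpha^0(y^\alpha)}\le\kappa<\infty.$$

*Then there is a table $0\le Q\le R$ with*

$$|Q|\ge\Big(\frac{\delta}{2\kappa}\Big)^{1/\epsilon},\qquad\sqrt{1+D(Q)}\le\frac{\sqrt{1+\epsilon}+\sqrt\delta}{\sqrt{1-\delta}}.$$

*Proof.* By the Cauchy–Schwarz inequality, $\kappa\ge1$. Put $\beta=1/(1+\epsilon)$ and define $L$ by $(2L\kappa)^{1-\beta}=2\kappa/\delta$, so that $L\kappa\ge1$.

Given distributions $a_\alpha$ of $X^\alpha$ and $b_\alpha$ of $Y^\alpha$, define on the support of $R$

$$u_\alpha=\frac{a_\alpha b_\alpha}{a_\alpha b_\alpha+LR},\qquad Q=R\exp\big(\beta\operatorname{ave}_\alpha\log u_\alpha\big),$$

with $Q=0$ where $R$ or some $u_\alpha$ vanishes. Then $Q\le R$. The mass $|Q|$ is continuous on a compact product of simplices. Choose the $a_\alpha$'s and $b_\alpha$'s to maximize it.

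*Mass.* Evaluating at $(a_\alpha^0,b_\alpha^0)$ and using Jensen's inequality twice gives

$$|Q|\ge\exp\Big\{-\beta\operatorname{ave}_\alpha\sum_wR\log\Big(1+\frac{LR}{a_\alpha^0b_\alpha^0}\Big)\Big\}\ge(1+L\kappa)^{-\beta}\ge(2L\kappa)^{-\beta}.$$

The last expression equals both $(\delta/(2\kappa))^{1/\epsilon}$ and $1/(\delta L)$. We also have

$$Qu_\alpha\le Ru_\alpha\le a_\alpha b_\alpha/L. \tag{7}$$

Hence $c_\alpha=\sum_wQ(1-u_\alpha)$ is at least $|Q|-1/L$, and

$$\frac1L\le\frac{\delta}{1-\delta}\,c_\alpha. \tag{8}$$

*Optimality conditions.* Fix a score system $\mathbf f$. Let $h_\alpha$ be $f_\alpha+g_\alpha$ minus its mean under the product distribution $a_\alpha b_\alpha$, and put

$$v_\alpha=\sum_wa_\alpha b_\alpha h_\alpha^2=V_{a_\alpha}(f_\alpha)+V_{b_\alpha}(g_\alpha).$$

Replace $a_\alpha$ and $b_\alpha$ by the distributions proportional to $a_\alpha e^{sf_\alpha}$ and $b_\alpha e^{sg_\alpha}$. The support of $Q$ does not change. On it, $\log(a_\alpha b_\alpha)$ changes by $sh_\alpha-s^2v_\alpha/2+O(s^3)$. The first two derivatives of $\log u_\alpha$ with respect to $\log(a_\alpha b_\alpha)$ are $1-u_\alpha$ and $-u_\alpha(1-u_\alpha)$.

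The first derivative of $|Q|$ at $s=0$ vanishes, so $\operatorname{ave}_\alpha\sum_wQ(1-u_\alpha)h_\alpha=0$ for every $\mathbf f$. Varying one function at a time shows that $Q(1-u_\alpha)$ has marginals $c_\alpha a_\alpha$ on $X^\alpha$ and $c_\alpha b_\alpha$ on $Y^\alpha$. These are dominated by the marginals of $Q$, and therefore

$$\operatorname{ave}_\alpha c_\alpha v_\alpha\le\|\mathbf f\|_Q^2. \tag{9}$$

The second derivative of $|Q|$ is nonpositive. With (7), this gives

$$\beta\big\|\operatorname{ave}_\alpha(1-u_\alpha)h_\alpha\big\|_Q^2\le\operatorname{ave}_\alpha\Big\{\sum_wQu_\alpha(1-u_\alpha)h_\alpha^2+c_\alpha v_\alpha\Big\}\le\operatorname{ave}_\alpha\Big(\frac1L+c_\alpha\Big)v_\alpha.$$

By (8) and (9),

$$\big\|\operatorname{ave}_\alpha(1-u_\alpha)h_\alpha\big\|_Q^2\le\frac{1+\epsilon}{1-\delta}\|\mathbf f\|_Q^2.$$

Similarly, Jensen's inequality, $u_\alpha^2\le u_\alpha$ and (7)–(9) give

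$$\big\|\operatorname{ave}_\alpha u_\alpha h_\alpha\big\|_Q^2\le\operatorname{ave}_\alpha\frac{v_\alpha}{L}\le\frac{\delta}{1-\delta}\|\mathbf f\|_Q^2.$$

Since $\operatorname{ave}_\alpha h_\alpha$ differs from $S\mathbf f$ by a constant, the triangle inequality and (6) complete the proof. $\square$

For the next two lemmas, fix a probability table $P$. A *line in direction $j$* is a set of cells on which $w_{-j}$ is fixed and $w_j$ is free. Call a table $H$ *$\eta$-light* if

$$H=H^1+\cdots+H^k,\qquad H^j\ge0,\qquad H^j_{-j}\le\eta P_{-j}\quad\text{for all }j.$$

A sum of two $\eta$-light tables is $2\eta$-light. An *$\eta$-core* of $H$ is a nonzero restriction $K$ of $H$ to a set of cells such that, for all $j$, $K_{-j}>\eta P_{-j}$ wherever $K_{-j}>0$.

**Lemma 3.** *A nonnegative table with no $\eta$-core is $\eta$-light.*

*Proof.* We use the standard peeling argument for graphs. While the table is nonzero, it is not a core, so some line has positive mass that is at most $\eta$ times its $P$-mass. Move all the remaining mass of that line to $H^j$, where $j$ is its direction. Each line is used at most once, so the process ends with the required decomposition. $\square$

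**Lemma 4.** *Suppose that $P=Q^1+\cdots+Q^N+H$, where the $Q^m$'s are nonzero, $D(Q^m)\le\tau_0$, and $H$ is $\eta$-light. If $\tau\le1$ and*

$$\sqrt{1+\tau_0}+\sqrt{k\eta}\le\sqrt{1+\tau},$$

*then $M_\tau(P)\le N$.*

*Proof.* Define a positive linear map on tables by

$$(\mathcal TG)(w)=\sum_jH^j(w)\,\frac{G_{-j}(w_{-j})}{P_{-j}(w_{-j})}. \tag{10}$$

For $G\ge0$, the marginal of the $j$th term on $w_{-j}$ is at most $\eta G_{-j}$. Thus $|\mathcal TG|\le k\eta|G|$, and the hypothesis implies $k\eta<1$. Put

$$G^m=\sum_{i\ge0}\mathcal T^iQ^m.$$

Since $\mathcal TP=H$, we have $P=\sum_mQ^m+\mathcal TP$. Iterating this identity gives $P=\sum_mG^m$. It remains to bound $D(G^m)$.

Drop the index $m$. From $G=Q+\mathcal TG$ and (10),

$$G=Q+\sum_jJ^j,\qquad J^j\ge0,\qquad J^j_{-j}\le\eta G_{-j}.$$

First suppose that $\int S\mathbf f\,dQ=0$. For each $j$, write $S\mathbf f=p_j+q_j$. Here $p_j$ averages, over groupings, the function attached to the group containing $W_j$, and $q_j$ averages the other function. Both $p_j^2$ and $q_j^2$ are at most $\operatorname{ave}_\alpha(f_\alpha^2+g_\alpha^2)$, and $q_j$ depends only on $w_{-j}$. Hence

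$$\|S\mathbf f\|_Q^2+\sum_j\|p_j\|_{J^j}^2\le(1+\tau_0)\|\mathbf f\|_Q^2+\sum_j\|\mathbf f\|_{J^j}^2\le(1+\tau_0)\|\mathbf f\|_G^2,$$

$$\sum_j\|q_j\|_{J^j}^2\le\eta\sum_j\|q_j\|_G^2\le k\eta\|\mathbf f\|_G^2.$$

The triangle inequality in $L^2(Q)\oplus L^2(J^1)\oplus\cdots\oplus L^2(J^k)$ gives

$$\|S\mathbf f\|_G^2\le(1+\tau)\|\mathbf f\|_G^2. \tag{11}$$

Now let $\mathbf f$ be any score system whose functions are centered under $G$. Add the same constant $c$ to all of them so that the resulting score integrates to zero under $Q$. Then (11) yields

$$\|S\mathbf f\|_G^2+4c^2|G|\le(1+\tau)\big(\|\mathbf f\|_G^2+2c^2|G|\big).$$

Since $\tau\le1$, this implies (6) for $G$. $\square$

### 5.4 Proof of Proposition 3

In this and the next three proofs, fix $\epsilon\in(1/\gamma,\tau)$. Choose $\delta>0$ depending only on $\epsilon$ and $\tau$, and then $\eta>0$ depending also on $k$, so that

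$$\sqrt{1+\tau_0}+\sqrt{2k\eta}\le\sqrt{1+\tau},\qquad\text{where }\ \sqrt{1+\tau_0}=\frac{\sqrt{1+\epsilon}+\sqrt\delta}{\sqrt{1-\delta}}. \tag{12}$$

Let $P$ be a two-way table with marginals $P_x$ and $P_y$. For $0\le H\le P$, define

$$\Psi(H)=\sum_{x,y}\frac{H(x,y)^2}{P_x(x)P_y(y)}.$$

**Lemma 5.** *Let $0\le H_0\le P$ and $\Psi(H_0)\le\kappa_0$, where $\kappa_0\ge1$. Then $H_0$ is the sum of an $\eta$-light table and at most $C(\tau,\gamma)\kappa_0^\gamma$ nonzero tables with $D\le\tau_0$.*

*Proof.* Start with $H=H_0$. If $H$ has no $\eta$-core, stop and use Lemma 3. Otherwise let $K$ be a core, let $\ell=|K|$, and let $A$ and $B$ be the sets of its nonzero rows and columns. Then

$$\ell>\eta P_x(A),\qquad\ell>\eta P_y(B). \tag{13}$$

Put $a=P_x(\cdot\mid A)$ and $b=P_y(\cdot\mid B)$, and write $K=\ell\,d\,ab$, where $d$ is a probability density with respect to $ab$.

The cells with $d<1/2$ carry at most half of the mass of $K$, and $\sum_{i\ge0}1/(4(i+1)^2)<1/2$. Hence there is an integer $i\ge0$ such that, with

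$$s=2^i,\qquad p=\frac1{4(i+1)^2},$$

the restriction $K'$ of $K$ to $\{s/2\le d<s\}$ has mass at least $p\ell$. On the support of $K'$ we have $H=K$, so (13) gives

$$\frac{H}{P_xP_y}\ge\frac{\eta^2s}{2\ell}. \tag{14}$$

Integrating (14) against $K'$ shows that $sp\le2\kappa_0/\eta^2$.

Since $K'/|K'|\le(s/p)ab$, Lemma 2 applies with $\kappa=s/p$. It gives $Q\le K'$ with $D(Q)\le\tau_0$ and $|Q|\ge p\ell(\delta p/(2s))^{1/\epsilon}$. By $Q\le H$ and (14),

$$\Psi(H)-\Psi(H-Q)\ge\sum_{x,y}\frac{QH}{P_xP_y}\ge\frac{\eta^2}{2}\Big(\frac\delta2\Big)^{1/\epsilon}(sp)^{1-\gamma}\Big[s^{\gamma-1/\epsilon}p^{\gamma+1/\epsilon}\Big].$$

The bracket is bounded away from zero uniformly in $i$, because $\gamma>1/\epsilon$. Also, $(sp)^{1-\gamma}\ge(2\kappa_0/\eta^2)^{1-\gamma}$, because $\gamma>1$.

Replacing $H$ by $H-Q$ therefore lowers $\Psi$ by at least $c\kappa_0^{1-\gamma}$, where $c>0$ depends only on $\tau$ and $\gamma$. The process stops after at most $\kappa_0^\gamma/c$ steps. $\square$

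Apply Lemma 5 with $H_0=P=P_\Delta$ and $\kappa_0=1+\phi^2$. Lemma 4 and (12) give $M_\tau(P_\Delta)\le C(1+\phi^2)^\gamma$ for every $\Delta$. Proposition 1(d) completes the proof. $\square$

### 5.5 Proof of Proposition 4

Suppose that $M_\tau<\infty$. If $f(X)$ has mean zero in every component, then

$$|E[fg]|\le\tau\sum_m\pi^m\|f\|_{F^m}\|g\|_{F^m}\le\tau\|f\|_F\|g\|_F$$

for all $g(Y)$. Thus $T$ has norm at most $\tau$ on a closed subspace of finite codimension. If this holds for all $\tau>0$, then $T$ is a norm limit of finite rank operators and is compact.

Conversely, let $T$ be compact. Fix $0<\tau<1$ and $\gamma>1/\tau$, and take $\eta$ from (12). Normalized indicators of sets whose probabilities tend to zero converge weakly to zero. Since $T$ and $T^*$ are compact, there is $t>0$ such that

$$F(A\times B)\le\eta\sqrt{F_x(A)F_y(B)}\qquad\text{whenever }\min\{F_x(A),F_y(B)\}\le t.$$

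Let $F'$ be the restriction of $F$ to the set where its density with respect to $F_x\otimes F_y$ exceeds $n$. Choose $n\ge1$ so that $|F'|\le\eta t$. Then

$$F'(A\times B)\le\eta\sqrt{F_x(A)F_y(B)}\qquad\text{for all }A,B.$$

For any $\Delta$, the table of $F'$ has no $\eta$-core relative to $P_\Delta$, by (13). It is therefore $\eta$-light. The table $H_0$ of $F-F'$ satisfies $H_0\le nP_xP_y$, so $\Psi(H_0)\le n$. By Lemma 5, $P_\Delta$ is the sum of a $2\eta$-light table and at most $Cn^\gamma$ tables with $D\le\tau_0$. Lemma 4, (12) and Proposition 1(d) give $M_\tau\le Cn^\gamma$. $\square$

### 5.6 Proof of Proposition 5

Fix $P=P_\Delta$. The conditional distributions $P(\cdot\mid w_{-j})$ span a space of dimension at most $r_j$. Choose among them a basis of maximal volume, as in Awerbuch and Kleinberg (2008). By Cramer's rule, each conditional distribution has coefficients in $[-1,1]$ in this basis. The average $\nu_j$ of the basis elements is therefore a distribution with

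$$P(w)\le r_j\,\nu_j(w_j)\,P_{-j}(w_{-j}). \tag{15}$$

Put $\nu=\nu_1\otimes\cdots\otimes\nu_k$ and $\kappa=\prod_j(r_j/\eta)$. For $0\le H\le P$, define

$$\Theta(H)=\sum_{w:P(w)>0}\nu(w)\frac{H(w)}{P(w)}\in[0,1].$$

Start with $H=P$, and let $\bar H$ be the restriction of $H$ to $\{H>\eta P\}$. If $\bar H$ has no $\eta$-core, stop. In that case $\bar H$ and $H-\bar H$ are both $\eta$-light, so $H$ is $2\eta$-light.

Otherwise let $K$ be an $\eta$-core of $\bar H$. By (15) and the definition of a core,

$$K(w)\le(r_j/\eta)\,\nu_j(w_j)\,K_{-j}(w_{-j})\qquad\text{for all }j.$$

Sum the $j$th inequality over $w_1,\ldots,w_{j-1}$. This bounds the marginal of $K$ on $(w_j,\ldots,w_k)$ by $(r_j/\eta)\nu_j(w_j)$ times its marginal on $(w_{j+1},\ldots,w_k)$. Chaining these bounds gives

$$K\le\kappa|K|\,\nu. \tag{16}$$

Lemma 2 with $a_\alpha^0b_\alpha^0=\nu$ now gives $Q\le K$ with $D(Q)\le\tau_0$ and $|Q|\ge|K|(\delta/(2\kappa))^{1/\epsilon}$. On the support of $K$ we have $\eta P<K$, so (16) implies $\nu/P\ge\eta/(\kappa|K|)$. Replacing $H$ by $H-Q$ therefore lowers $\Theta$ by at least $(\eta/\kappa)(\delta/(2\kappa))^{1/\epsilon}$.

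The number of steps is at most the reciprocal of this quantity. Lemma 4, (12) and Proposition 1(d) give

$$M_\tau\le\frac\kappa\eta\Big(\frac{2\kappa}{\delta}\Big)^{1/\epsilon},$$

which proves the proposition. The values $\epsilon=\tau/2$, $\delta=\tau^2/400$ and $\eta=\tau^2/(800k)$ satisfy (12) and give (5). $\square$

### 5.7 Proof of Proposition 6

Fix $P=P_\Delta$ and start with $H=P$. While $|H|>\xi$, apply Lemma 2 to $H/|H|$, taking $a_\alpha^0$ and $b_\alpha^0$ to be the marginals of $P$. Since $H\le P$, we may use $\kappa=\bar\kappa/|H|^2$. Subtract the resulting table $Q\le H$, which has

$$D(Q)\le\tau_0\le\tau,\qquad|Q|\ge|H|\Big(\frac{\delta|H|^2}{2\bar\kappa}\Big)^{1/\epsilon}.$$

At most $1+(2\bar\kappa\,4^{i+1}/\delta)^{1/\epsilon}$ steps begin with $2^{-i-1}<|H|\le2^{-i}$. Summing over the integers $i\ge0$ with $2^i<1/\xi$ bounds the number of steps by $C(\bar\kappa/\xi^2)^\gamma$. Neither $\epsilon$ nor $\delta$ depends on $k$ or $\Delta$. Lemma 1 transfers the representation to $F$, with the final remainder supplying $\psi_n^0$. $\square$

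### 5.8 Proof of Proposition 7

Let $X$ and $Y$ each be uniform on $\{-1,1\}^n$, with $E[X'Y]=\sigma n$. Suppose that a label $U$ with $N$ values satisfies $\operatorname{Cov}(X_i,Y_i\mid U)\le\rho$ for all $i$. Put $a_U=E[X\mid U]$ and $b_U=E[Y\mid U]$. Then

$$(\sigma-\rho)n\le E[a_U'b_U]\le\tfrac12E\big[\|a_U\|^2+\|b_U\|^2\big].$$

Let $\mathsf H$ denote entropy in natural units. A random sign with mean $t$ has entropy at most $\log2-t^2/2$. Entropy is subadditive, and conditioning on $U$ lowers it by at most $\log N$. Applying these facts to $X$ and $Y$ separately, and then to the pair, gives

$$(\sigma-\rho)n\le2\log N, \tag{17}$$

$$(\sigma-\rho)n\le\log N+2n\log2-\mathsf H(X,Y). \tag{18}$$

(a) Let $(X,Y)$ be uniform on $\{x'y=\sigma_nn\}$, where $\sigma_n$ is attainable and tends to $2\tau$. If this set contains a fraction $q_n$ of all pairs, then

$$\log(1+\phi^2)=2n\log2-\mathsf H(X,Y)=\log(1/q_n).$$

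By Stirling's formula,

$$\frac1n\log\frac1{q_n}\to\sum_{i\ge1}\frac{(2\tau)^{2i}}{2i(2i-1)}<2\tau^2(1+4\tau^2).$$

Using (18) with $\rho=\tau$, we obtain $M_\tau\to\infty$ and

$$\liminf_{n\to\infty}\frac{\log M_\tau}{\log(1+\phi^2)}\ge\frac1{2\tau(1+4\tau^2)}-1>\frac1{2\tau}-2.$$

(b) We use a squared sum of Krawtchouk polynomials, as in McEliece et al. (1977). Let $0<\rho\le1/6$ and $d=\lfloor8\rho^2n\rfloor$, and put

$$\chi_d(x,y)=\binom nd^{-1/2}\sum_{|I|=d}\prod_{i\in I}x_iy_i.$$

Give $(X,Y)$ the density $(\chi_{d-1}+\chi_d)^2/2$ with respect to the uniform distribution. Its marginals are uniform. Orthogonality of the monomials gives $E[X'Y]=\sqrt{d(n-d+1)}$, which is at least $2\rho n$ for large $n$.

The density has degree at most $2d$ in $x$, so its rank satisfies

$$r\le\sum_{i\le2d}\binom ni\le\Big(\frac{e}{16\rho^2}\Big)^{16\rho^2n}\le\rho^{-32\rho^2n}. \tag{19}$$

With $\rho=\tau$, (17) gives $\log M_\tau\ge\tau n/2$. Together with (19), this proves (b).

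(c) Take $k/2$ independent copies of the pair in (b), with $\rho=3\tau$. By Proposition 1(c), every pair of variables has maximal correlation at most $\rho$ in a component with $D\le\tau$. Applying (17) to the stacked vectors, of length $nk/2$, gives $\log M_\tau\ge\rho nk/4$. Each $r_j$ satisfies (19), so

$$\log M_\tau\ge\frac{\log(r_1\cdots r_k)}{128\rho\log(1/\rho)}\ge\frac{\log(r_1\cdots r_k)}{384\tau\log(1/\tau)}.\qquad\square$$
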